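# Which Goal Sets Can a Team Stabilize from Private State Estimates? A Homotopy Criterion for Fully Actuated Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed performance observers give each agent its own estimate of the global state, with an error bound chosen by the designer. We determine which goal sets can be stabilized from such estimates. We consider first-order systems with globally Lipschitz drift, whose inputs and disturbance range over compact, convex, symmetric sets. Each agent acts only on its own estimate, every component of which may be in error. Together, the agents can overcome the drift and the disturbance in every direction of the task space. Let $q$ be the smallest number of agents whose joint input the disturbance cannot always cancel. For a goal set $\mathcal A$ inside a safe set $\mathcal S$, forming a compact pair with a Lipschitz triangulation, we prove that worst-case practical stabilization is possible if and only if $(\mathcal S,\mathcal A)$ is $(q-1)$-connected. Necessity holds for all causal controllers, including hybrid ones, and even for error bounds that vanish with time. Sufficiency is constructive. For example, $N$ agents of unit strength moving a payload against a disturbance of size $\omega<N$ can stabilize an $m$-sphere from the ball it bounds exactly when $\omega<m+1$, however large $N$ is.

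## I. Introduction

Cooperative tasks in multi-agent systems (MAS) often depend on states that an agent cannot measure. A natural remedy is to let each agent estimate those states and use its estimate in a feedback law. Zaccherini, Liu and Dimarogonas [1] introduced decentralized $k$-hop observers that keep the estimation errors within prescribed bounds. They showed that the team approaches its goal set, up to an arbitrarily small error, provided that the closed loop is set-Input to State Stable (set-ISS) with respect to these errors. The approach has since been extended to temporal logic tasks [2] and, again under a set-ISS hypothesis, to directed switching graphs [3]. This leaves a basic question: *for which goal sets does a suitable controller exist?*

For a single controller, the role of topology is well understood. Continuous feedback imposes strong restrictions on the goal set and its basin of attraction [4]–[6]. Sampled and hybrid feedback remove these restrictions, even under small measurement errors [7]–[9], because the controller can choose between incompatible motions and commit to its choice. In an observer-based team, however, each agent has a different estimate, so different agents may commit to different choices. They can try to reconcile their choices by signaling through the plant [10], [11], but the disturbance may hide the signals.

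We show that the outcome is governed by one integer, the *quorum* $q$. It is the smallest number of agents whose joint input the disturbance cannot always cancel. Under the assumptions listed in the abstract and stated in Section II, our main result is

$$
\mathcal A\text{ is practically stabilizable in }\mathcal S\text{ from private estimates}\iff(\mathcal S,\mathcal A)\text{ is }(q-1)\text{-connected}.
$$

Suppose that $\mathcal S$ is a ball. If $q=1$, there is no restriction on $\mathcal A$, as for hybrid feedback. If $q=2$, the goal set must be connected, and if $q=3$, it must be simply connected. For large $q$ it must be contractible, as for continuous feedback. The classical obstructions therefore return one dimension at a time as the disturbance grows relative to a single agent.

The closest earlier ideas come from fault-tolerant computing. Consensus is impossible under one crash or under mobile transmission faults [12], [13]. Colorless tasks are solvable under $t$ crashes exactly when a suitable continuous map exists on the $t$-skeleton of the input complex [14], [15]. Theorem 2 is a control-theoretic counterpart of that characterization, with $q-1$ in the role of $t$, and Lemma 2 is a counterpart of barycentric agreement [15]. Lamport [16] used continuity to show that a physical device cannot make a discrete decision in bounded time. These results do not apply directly here, since the agents never fail, may be discontinuous, and have no registers or messages. Our proofs also borrow shifted covers from dimension theory [17] and the extremal shift rule from differential games [18].

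Section II states the problem. Section III shows that every controller admits continuous families of trajectories of dimension $q-1$. Section IV constructs a protocol that matches this bound. Section V proves the characterization, Section VI gives examples, and Section VII concludes.

## II. Preliminaries and Problem Setting

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and its induced norm, and $\mathbb B$ for the closed unit ball. The distance from $z$ to $\mathcal A$ is $\|z\|_{\mathcal A}$. The support function of a set $G$ is $h_G(e)=\max_{v\in G}\langle e,v\rangle$, and $a_+=\max\{a,0\}$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

### A. Multi-agent systems

Consider $N$ agents acting on the system

$$
\dot x=f(x)+\sum_{i=1}^N v_i+w,\qquad v_i\in G_i,\quad w\in W,\qquad z=Cx. \tag{1}
$$

Here $x\in\mathbb R^n$, the disturbance $w$ is measurable, and the task variable $z\in\mathbb R^d$ is defined by a matrix $C$ of rank $d$. The dynamics of [1] have this form, with $v_i=g_i(u_i)$ placed in the $i$-th block of $x$. Model (1) also allows several agents to act on one object.

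**Assumption 1.** The map $f$ is globally Lipschitz with constant $c_f$. The sets $G_i$ and $W$ are nonempty, compact, convex and symmetric about the origin.

For a set $I$ of agents, let $G_I=\sum_{i\in I}G_i$, with $G_\emptyset=\{0\}$.

**Definition 1.** The *quorum* is $q=\min\{|I|:G_I\not\subseteq W\}$, with $q=\infty$ if there is no such $I$.

### B. State estimates and controllers

Agent $i$ has a continuous estimate $\hat x^i$ of $x$ satisfying

$$
\|\hat x^i(t)-x(t)\|<\delta(t),\qquad t\ge0, \tag{2}
$$

where $\delta$ is continuous and positive.

**Definition 2.** A *controller* is a family of maps $\Psi_1,\dots,\Psi_N$, where $\Psi_i$ sends each continuous path $\hat x^i$ to a measurable input with values in $G_i$. Each map is causal: paths that agree on $[0,t]$ give inputs that agree almost everywhere on $[0,t]$. A *$\delta$-execution* is a tuple $(x,w,\hat x^1,\dots,\hat x^N)$ satisfying (1) and (2) with $v_i=\Psi_i[\hat x^i]$.

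No continuity is required of $\Psi_i$. The agents may use unlimited memory, logic variables and a common clock.

**Remark 1.** As in [1, Thm. 4], the observer enters only through its error bound. The observers of [1] are designed to provide (2) when $k$ is at least the graph diameter. If the bound is initially wide, time zero is taken to be an instant after which it is small. Unlike [1], we also allow errors in directly measured states. This strengthens the sufficiency result, but the necessity result does not cover controllers that rely on infinitely precise measurements.

### C. Goal sets and safe sets

A finite simplicial complex $K$ with at most $M$ vertices is realized as a subset $|K|$ of the standard simplex in $\mathbb R^M$. Its $m$-skeleton is $K^m$. The *carrier* of a point is the smallest simplex containing it.

**Assumption 2.** The sets $\emptyset\ne\mathcal A\subseteq\mathcal S\subset\mathbb R^d$ admit a finite complex $K$, a subcomplex $L$, and a Lipschitz homeomorphism $\Theta:|K|\to\mathcal S$ with $\Theta(|L|)=\mathcal A$.

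This covers compact polyhedral pairs and the usual smooth examples, such as balls, spheres and shells.

**Definition 3.** The pair $(\mathcal S,\mathcal A)$ is *$m$-connected* if, for $0\le j\le m$, every continuous map $(D^j,\partial D^j)\to(\mathcal S,\mathcal A)$ from the $j$-disk is homotopic, through maps of pairs, to a map into $\mathcal A$.

We use three standard facts.

- **(T1)** If $(|K|,|L|)$ is $m$-connected, the inclusion $|K^m|\to|K|$ is homotopic to a map into $|L|$, by a homotopy fixing $|K^m|\cap|L|$ [19, Lemma 4.6].
- **(T2)** For every continuous map $H_0$ from a compact polyhedron to $|K|$, there is a piecewise linear map $H$ such that each $H(p)$ lies in the carrier of $H_0(p)$ [20, Ch. 3].
- **(T3)** Under Assumption 2, $\mathcal S$ is a retract of a neighborhood in $\mathbb R^d$, and $\mathcal A$ is a strong deformation retract of a neighborhood in $\mathcal S$ [19, Appendix].

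### D. Problem formulation

The next assumption says that the team as a whole is fully actuated in the task space.

**Assumption 3.** There are $\kappa,\bar\varepsilon>0$ such that

$$
Cf(x)+CW+\kappa\mathbb B\subseteq\sum_{i=1}^N CG_i\qquad\text{whenever }\|Cx\|_{\mathcal S}\le\bar\varepsilon. \tag{3}
$$

It implies $q\le N$, since $CW$ cannot contain a translate of $CW+\kappa\mathbb B$.

**Definition 4.** The pair $(\mathcal S,\mathcal A)$ is *stabilizable from estimates* if there is $\beta\in\mathcal{KL}$ with the following property. For each $\varepsilon>0$ there are a constant $\delta>0$ and a controller such that every $\delta$-execution with $z(0)\in\mathcal S$ satisfies

$$
\|z(t)\|_{\mathcal S}\le\varepsilon,\qquad \|z(t)\|_{\mathcal A}\le\beta(\|z(0)\|_{\mathcal A},t)+\varepsilon,\qquad t\ge0. \tag{4}
$$

This is the type of guarantee obtained from set-ISS in [1], with a safety constraint added and the controller left free.

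**Problem 1.** Under Assumptions 1–3, determine which pairs are stabilizable from estimates.

## III. Continuous Families of Executions

As the initial state varies, a discontinuous controller makes the inputs jump. We choose the estimates so that fewer than $q$ agents jump at the same place. The disturbance can then smooth out every jump.

The argument needs neither additive dynamics nor full actuation, so we state it for

$$
\dot x=F(t,x,p),\qquad p=\sum_{i=1}^N v_i+w, \tag{5}
$$

with $F$ locally Lipschitz and $G_i,W$ as in Assumption 1. Executions are defined as before.

**Theorem 1.** Let $K$ be a finite complex of dimension less than $q$, and let $\varphi:|K|\to\mathbb R^n$ be continuous. Suppose that the solutions of (5) starting in $\varphi(|K|)$, with measurable $p(t)\in\sum_iG_i$, exist and are uniformly bounded on each bounded time interval. Then, for every controller and every continuous $\delta>0$, there is a continuous map

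$$
\Phi:|K|\times[0,\infty)\to\mathbb R^n,\qquad \Phi(\lambda,0)=\varphi(\lambda),
$$

such that each $\Phi(\lambda,\cdot)$ is the state trajectory of a $\delta$-execution.

*Proof.* **Step 1: grids.** The cubes of agent $i$ at level $\nu\in\mathbb N$ are the closed cells of the grid $i\sqrt2\,(1,\dots,1)+2^{-\nu}\mathbb Z^M$ that meet $|K|$. Each lies in exactly one cube of that agent at every lower level.

Let $I(\lambda)$ be the set of agents $i$ for which some coordinate of $\lambda$ belongs to $i\sqrt2+\mathbb Q$. If $i\notin I(\lambda)$, then $\lambda$ lies in exactly one cube of agent $i$ at each level.

We claim that $|I(\lambda)|<q$ on $|K|$. This is clear if $q=\infty$. Otherwise, $\lambda$ has at most $q$ nonzero coordinates, and they sum to one. A zero coordinate belongs to no set $i\sqrt2+\mathbb Q$, and no number belongs to two of these sets. If $|I(\lambda)|\ge q$, all the nonzero coordinates would belong to such sets, and their sum would be irrational. This proves the claim, and hence

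$$
G_{I(\lambda)}\subseteq W\qquad\text{for all }\lambda\in|K|. \tag{6}
$$

**Step 2: times.** On bounded intervals, the solutions in the statement have bounded speed and $\delta$ has a positive minimum. We can therefore choose $0=t_0<t_1<\cdots$, with $t_k\to\infty$, such that each of these solutions moves by less than $\delta_k/2$ on $[t_k,t_{k+2}]$. Here $\delta_k=\min_{[t_k,t_{k+2}]}\delta$.

**Step 3: induction.** Suppose that $\Phi$ has been constructed up to time $t_k$. Choose a level $\nu_k$, larger than those chosen earlier, such that $\Phi(\cdot,t_k)$ varies by less than $\delta_k/2$ on $Q\cap|K|$ for every cube $Q$ of that level. Call these the stage-$k$ cubes. For each of them, choose $\lambda_Q\in Q\cap|K|$ and set $\xi_Q=\Phi(\lambda_Q,t_k)$.

Let $Q$ be a stage-$k$ cube of agent $i$, and let $Q_0\supset\dots\supset Q_k=Q$ be the cubes of that agent at stages $0,\dots,k$ that contain it. Define a path $\hat x^Q$ on $[0,t_{k+1}]$ as follows. It equals $\xi_{Q_0}$ on $[t_0,t_1]$. For $1\le j\le k$, it moves linearly from $\xi_{Q_{j-1}}$ to $\xi_{Q_j}$ on $[t_j,t_{j+1}]$. By causality, this path determines an input $v^Q$ of agent $i$ on $[t_k,t_{k+1}]$.

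For $\lambda_0\in|K|$ and $i\notin I(\lambda_0)$, let $Q^i(\lambda_0)$ be the stage-$k$ cube of agent $i$ containing $\lambda_0$. Put

$$
p_{\lambda_0}(t)=\sum_{i\notin I(\lambda_0)}v^{Q^i(\lambda_0)}(t).
$$

The stage-$k$ cubes are closed and finite in number. Thus $\lambda_0$ has a neighborhood $U_{\lambda_0}$ in $|K|$ such that every stage-$k$ cube meeting $U_{\lambda_0}$ contains $\lambda_0$. Take $\lambda\in U_{\lambda_0}$ and, for each agent $i$, any of its stage-$k$ cubes $Q^i\ni\lambda$. By (6) and symmetry,

$$
p_{\lambda_0}(t)-\sum_{i=1}^Nv^{Q^i}(t)=-\sum_{i\in I(\lambda_0)}v^{Q^i}(t)\in W.
$$

Choose a finite partition of unity $\{\phi_\alpha\}$ subordinate to neighborhoods $U_{\lambda_\alpha}$, and set $p(\lambda,t)=\sum_\alpha\phi_\alpha(\lambda)p_{\lambda_\alpha}(t)$. By convexity, $p(\lambda,t)\in\sum_iG_i$ and

$$
p(\lambda,t)-\sum_{i=1}^Nv^{Q^i}(t)\in W\qquad\text{for every choice of stage-$k$ cubes }Q^i\ni\lambda. \tag{7}
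$$

Extend $\Phi(\lambda,\cdot)$ to $[t_k,t_{k+1}]$ by solving (5) with this $p$. The map $\lambda\mapsto p(\lambda,\cdot)$ is continuous into $L^\infty$, so the extension is continuous by Grönwall's inequality.

**Step 4: executions.** Fix $\lambda$. For each agent $i$, choose a nested sequence of its cubes containing $\lambda$, one at each stage. The associated paths extend one another and define an estimate $\hat x^i$ on $[0,\infty)$.

If $Q\ni\lambda$ has stage $k$, Steps 2 and 3 give $\|\xi_Q-\Phi(\lambda,t)\|<\delta(t)$ on $[t_k,t_{k+2}]$. Each value $\hat x^i(t)$ is a convex combination of points satisfying this inequality, so (2) holds. Finally, by (7), the function $w=p(\lambda,\cdot)-\sum_i\Psi_i[\hat x^i]$ is an admissible disturbance. ∎

**Remark 2.** Locally Lipschitz filters driven by the state can be included in $x$, provided that the boundedness hypothesis holds. Theorem 1 then applies to agents that read the outputs of such filters with an arbitrarily small error.

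## IV. A Protocol for Agreement on a Skeleton

We now show that dimension $q-1$ in Theorem 1 is the only limitation. Throughout this section, Assumptions 1–2 hold and $q<\infty$.

### A. Speakers and readings

Relabel the agents so that $G_{\{1,\dots,q\}}\not\subseteq W$, and call agents $1,\dots,q$ the *speakers*. By separation, there are $a_i\in G_i$ and $\ell\in\mathbb R^n$ with

$$
\sum_{i=1}^q\langle\ell,a_i\rangle\ge h_W(\ell)+1.
$$

Divide time into slots of length $\tau$. In each slot, speaker $i$ applies $a_i$ or $-a_i$, and the other agents apply zero. The *reading* of the slot $[t,t+\tau]$ is

$$
r=\frac1\tau\Big\langle\ell,\;x(t+\tau)-x(t)-\int_t^{t+\tau}f(x(s))\,ds\Big\rangle. \tag{8}
$$

It satisfies $|r|\le P:=\sum_{i\le q}|\langle\ell,a_i\rangle|+h_W(\ell)$, where $P\ge1$. Moreover,

$$
r\ge1\ \text{ if all speakers apply }+a_i,\qquad r\le-1\ \text{ if all speakers apply }-a_i. \tag{9}
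$$

We use no further information about a slot in which the speakers disagree.

Each agent computes a *copy* of $r$ by substituting its estimate in (8). For constant $\delta$, the error is at most $\|\ell\|(2/\tau+c_f)\delta$. Copies of other quantities are computed in the same way.

### B. Moving a vector away from the origin

The speakers do not know each other's decisions. The following schedule nevertheless produces a unanimous slot of each sign.

**Lemma 1.** Let $\theta=1/(4qP)$, $c=\theta^{2^q}/2$ and $\mu\in(0,1]$. There are a protocol lasting $2^q$ slots and a matrix $\Lambda$, with $\|\Lambda\|_\infty\le1$, having the following property. Suppose that the speakers start with copies of $y\in\mathbb R^q$. Suppose also that the errors in these copies, and in their copies of the readings, are at most $\eta\le c\mu/2$ in the maximum norm. If $\mathbf r$ is the vector of readings, then $y'=y+\Lambda\mathbf r$ satisfies

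$$
\|y'-y\|_\infty\le\mu,\qquad \|y'\|_\infty\ge c\mu.
$$

*Proof.* Index the slots, in lexicographic order, by words $\sigma\in\{+1,-1\}^q$. The slots with a given prefix $B$ form a time interval, which we call a block. Let $\bar r(B)$ be their mean reading. For a prefix of length less than $q$, put

$$
\Delta_B=\tfrac12\big(\bar r(B,+1)-\bar r(B,-1)\big).
$$

Then $|\Delta_B|\le P$ and $\bar r(B,\pm1)=\bar r(B)\pm\Delta_B$. Iterating gives the Haar expansion

$$
r(\sigma)=\bar r(\emptyset)+\sum_{i=1}^q\sigma_i\Delta_{\sigma_1\dots\sigma_{i-1}}. \tag{10}
$$

Assign to speaker $i$ the $2^{i-1}$ blocks with prefixes of length $i-1$, listed in time order as $B_{i,0},B_{i,1},\dots$. Define

$$
y_i^0=y_i,\qquad y_i^{j+1}=y_i^j+\mu_j\Delta_{B_{i,j}},\qquad \mu_j=\frac{\mu\theta^j}{2P},
$$

and let $y_i'$ be the last value. This defines $\Lambda$. Since $\sum_j\mu_j\le\mu/P\le1$, we have $\|\Lambda\|_\infty\le1$ and $\|y'-y\|_\infty\le\mu$.

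At the start of $B=B_{i,j}$, the number $y_i^j$ depends only on completed slots, and speaker $i$ knows it to within $2\eta$. The speaker sets $s_B=1$ if its copy is nonnegative and $s_B=-1$ otherwise. Thus

$$
s_By_i^j\ge-2\eta. \tag{11}
$$

In each slot $\sigma$ of this block, it applies $\sigma_is_Ba_i$. This completes the protocol.

For the analysis, define two words recursively by $\sigma_i^\pm=\pm s_{B_i^\pm}$, where $B_i^\pm=\sigma_1^\pm\dots\sigma_{i-1}^\pm$. All speakers apply $+a_i$ in slot $\sigma^+$ and $-a_i$ in slot $\sigma^-$. By (9) and (10),

$$
2\le r(\sigma^+)-r(\sigma^-)=\sum_{i=1}^q\big(s_{B_i^+}\Delta_{B_i^+}+s_{B_i^-}\Delta_{B_i^-}\big).
$$

Hence some block $B=B_{i,j}$ has $s_B\Delta_B\ge1/q$. The later updates of coordinate $i$ have total size at most $2P\theta\mu_j=\mu_j/(2q)$. Together with (11), this gives

$$
s_By_i'\ge\frac{\mu_j}{2q}-2\eta=\mu\theta^{j+1}-2\eta\ge c\mu. \qquad ∎
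$$

### C. Selecting a point of the skeleton

Let $K$ and $\Theta$ be as in Assumption 2. By adding unused coordinates, assume that $M\ge q+1$. Define the compact set

$$
\mathcal Z=\Big\{(\lambda,b)\in|K|\times|K^{q-1}|:\ \text{for each }j,\ b_j=0\ \text{ or }\ \lambda_j\ge\tfrac1{4M}\Big\}.
$$

If $(\lambda,b)\in\mathcal Z$, then $b$ lies in the carrier of $\lambda$.

**Lemma 2.** Let $n_*=2^q\binom M{q+1}$. For all $\tau,\eta'>0$ and all sufficiently small constant $\delta$, there is a protocol lasting $n_*$ slots with the following property. Every $\delta$-execution with $z(0)\in\mathcal S$ determines a pair $(\lambda,b)\in\mathcal Z$, with $\lambda=\Theta^{-1}(z(0))$, and every agent finishes with a copy of this pair whose error is at most $\eta'$.

*Proof.* By Tietze's theorem, extend $\Theta^{-1}$ to a uniformly continuous map on $\mathbb R^d$. Applying it to $C\hat x^i(0)$ gives agent $i$ a copy of $\lambda$. For fixed $\tau$, the errors in the copies of $\lambda$ and of all readings have a common bound $\eta_0$ in the maximum norm, and $\eta_0\to0$ as $\delta\to0$.

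List the subsets of $\{1,\dots,M\}$ of size $q+1$ as $E_1,\dots,E_J$. Start with $y=\lambda$. In run $\rho$, write $E_\rho=\{j_0,\dots,j_q\}$ and apply Lemma 1 to the vector $(y_{j_i}-y_{j_0})_{i=1}^q$, with

$$
\mu=\mu^{(\rho)}:=\frac{(c/8)^{\rho-1}}{8M}.
$$

Add the $i$-th resulting increment to $y_{j_i}$.

Since $\|\Lambda\|_\infty\le1$, every copy of $y$ has error at most $(J+1)\eta_0$ throughout. The hypothesis of Lemma 1 therefore holds in every run once $2(J+1)\eta_0\le c\mu^{(J)}/2$.

After run $\rho$, two coordinates indexed by $E_\rho$ differ by at least $c\mu^{(\rho)}$. All later runs together change each coordinate by at most $c\mu^{(\rho)}/4$. Set $\gamma=c\mu^{(J)}/2$, so that $\gamma\le1/(4M)$. The final vector then satisfies

$$
\|y-\lambda\|_\infty\le\frac1{4M},\qquad y_{[1]}-y_{[q+1]}\ge\gamma, \tag{12}
$$

where $y_{[j]}$ denotes its $j$-th largest coordinate. Define

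$$
\chi(y)=\max\Big\{y_{[q+1]},\frac1{2M}\Big\},\qquad
b_j(y)=\frac{(y_j-\chi(y))_+}{\max\{\gamma,\ \sum_k(y_k-\chi(y))_+\}}.
$$

The map $b$ is Lipschitz on $\mathbb R^M$, so all copies of $(\lambda,b)$ have error at most $\eta'$ when $\delta$ is small.

Some coordinate of $\lambda$ is at least $1/M$. Hence (12) gives $y_{[1]}\ge3/(4M)$ and $y_{[1]}-\chi(y)\ge\gamma$. Thus $b=b(y)$ is a probability vector with at most $q$ nonzero entries. If $b_j>0$, then $y_j>1/(2M)$, so $\lambda_j>1/(4M)$. It follows that $b$ lies in a face of dimension at most $q-1$ of the carrier of $\lambda$, and that $(\lambda,b)\in\mathcal Z$. ∎

## V. Stabilization from Private Estimates

The agents never need to agree exactly on $b$. It suffices that their reference trajectories depend continuously on it.

**Lemma 3.** Under Assumptions 1–3, suppose that $(\mathcal S,\mathcal A)$ is $(q-1)$-connected. There are $T_0>0$ and a continuous map $\Gamma:\mathcal Z\times[0,\infty)\to\mathcal S$ such that each path $\Gamma(\lambda,b,\cdot)$:

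1. starts at $\Theta(\lambda)$ and is Lipschitz with constant $\kappa/2$;
2. is constant and lies in $\mathcal A$ for $t\ge T_0$;
3. lies in $\mathcal A$ at all times if $\lambda\in|L|$.

*Proof.* Apply (T2) to the homotopy given by (T1). This yields a piecewise linear map $H:|K^{q-1}|\times[0,1]\to|K|$ such that $H(b,0)$ lies in the carrier of $b$ and $H(b,1)\in|L|$. Moreover, $H(b,s)\in|L|$ for all $s$ if $b\in|L|$.

For $(\lambda,b)\in\mathcal Z$, follow the segment from $\lambda$ to $H(b,0)$ in unit time. This segment lies in the carrier of $\lambda$. Then follow $H(b,\cdot)$ and remain at its endpoint. These paths depend continuously on $(\lambda,b)$, are uniformly Lipschitz, and stay in $|L|$ when $\lambda\in|L|$. Apply $\Theta$ and slow down time by a fixed factor. ∎

We can now solve Problem 1.

**Theorem 2.** Under Assumptions 1–3, the following statements are equivalent.

(i) The pair $(\mathcal S,\mathcal A)$ is stabilizable from estimates.

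(ii) For every $\varepsilon>0$, there are a time $T$, a continuous function $\delta>0$ and a controller such that every $\delta$-execution with $z(0)\in\mathcal S$ satisfies:

- $\|z(t)\|_{\mathcal S}\le\varepsilon$ on $[0,T]$;
- $\|z(T)\|_{\mathcal A}\le\varepsilon$;
- $\|z(t)\|_{\mathcal A}\le\varepsilon$ on $[0,T]$ if $z(0)\in\mathcal A$.

(iii) The pair $(\mathcal S,\mathcal A)$ is $(q-1)$-connected.

If (iii) fails, the requirement in (ii) already fails for an $\varepsilon_0>0$ that depends only on $(\mathcal S,\mathcal A)$. This conclusion does not require Assumption 3.

*Proof.* **(i) ⇒ (ii).** Apply (4) with $\varepsilon/2$, and choose $T$ with $\beta(\operatorname{diam}\mathcal S,T)\le\varepsilon/2$.

**(ii) ⇒ (iii).** By (T3), there is a retraction $\pi$ from a neighborhood of $\mathcal S$ onto $\mathcal S$. Cutting off the deformation in (T3) also gives a homotopy $\psi_s:\mathcal S\to\mathcal S$ that fixes $\mathcal A$, such that $\psi_0$ is the identity and $\psi_1$ maps a neighborhood of $\mathcal A$ into $\mathcal A$. Choose $\varepsilon_0>0$ so that $\pi$ is defined on $\mathcal S+\varepsilon_0\mathbb B$ and

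$$
\psi_1\pi(\mathcal A+\varepsilon_0\mathbb B)\subseteq\mathcal A.
$$

Suppose that the requirement in (ii) holds for $\varepsilon_0$. Let $\varphi_0:(D^j,\partial D^j)\to(\mathcal S,\mathcal A)$ be continuous, with $j<q$. Identify $D^j$ with a simplex and apply Theorem 1 to $\varphi=C^\top(CC^\top)^{-1}\varphi_0$. Its boundedness hypothesis follows from Assumption 1.

The maps $\psi_1\pi(C\Phi(\cdot,t))$, for $0\le t\le T$, form a homotopy of maps of pairs from $\psi_1\varphi_0$ to a map into $\mathcal A$. The maps $\psi_s\varphi_0$ join $\varphi_0$ to $\psi_1\varphi_0$, also through maps of pairs. This proves (iii) and the final assertion.

**(iii) ⇒ (i).** Fix $\varepsilon\le\bar\varepsilon$. Put $D_i=\max_{v\in G_i}\|Cv\|$ and $D=\sum_iD_i$. By (3), we have $\kappa\le D$, and $\|\dot z\|\le2D$ whenever $\|z\|_{\mathcal S}\le\bar\varepsilon$. Choose $\tau>0$ so that, with $t_*=n_*\tau$ and $\zeta=(2+3D)\tau$,

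$$
t_*\le1,\qquad \max\{2Dt_*,\ 4D\zeta/\kappa\}<\varepsilon. \tag{13}
$$

On $[0,t_*]$, the team runs the protocol of Lemma 2. Define the reference

$$
z^\star(t)=\Gamma\big(\lambda,b,(t-t_*)_+\big)
$$

and the error $e=z-z^\star$. Extend $\Gamma$ from $\mathcal Z\times[0,T_0]$ to a uniformly continuous map on $\mathbb R^{2M}\times[0,T_0]$, and keep it constant in time afterwards. By Lemma 2, we can choose $\delta$ so small that $\|C\|\delta\le\tau$ and every agent's copy of $z^\star(t)$ has error at most $\tau$ for all $t\ge t_*$.

At the start of each slot from time $t_*$ onward, agent $i$ computes its copy $\hat e^i$ of $e$. During that slot it holds an input

$$
v_i\in\operatorname*{arg\,min}_{v\in G_i}\langle\hat e^i,Cv\rangle, \tag{14}
$$

with ties broken by a fixed rule. This defines a causal controller with piecewise constant inputs.

Consider any interval $[0,t_1]$ on which $\|e\|\le\varepsilon$. There $\|z\|_{\mathcal S}\le\bar\varepsilon$ and $\|\dot e\|\le3D$. Up to time $t_*$, we have $\|e\|\le2Dt_*$. Afterwards, the held copy satisfies $\|\hat e^i-e(t)\|\le\zeta$, so (14) and the symmetry of $G_i$ give

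$$
\langle e,Cv_i\rangle\le-h_{CG_i}(\hat e^i)+D_i\zeta\le-h_{CG_i}(e)+2D_i\zeta.
$$

By (3),

$$
\langle e,Cf(x)+Cw\rangle\le\sum_ih_{CG_i}(e)-\kappa\|e\|.
$$

Since $\|\dot z^\star\|\le\kappa/2$, it follows that almost everywhere after $t_*$,

$$
\frac12\frac{d}{dt}\|e\|^2\le-\frac\kappa2\|e\|+2D\zeta.
$$

Thus $\|e\|$ never exceeds the maximum in (13) on $[0,t_1]$. That maximum is strictly less than $\varepsilon$, so continuity gives $\|e(t)\|<\varepsilon$ for all $t\ge0$. As $z^\star(t)\in\mathcal S$, the first inequality in (4) follows.

For the second, define

$$
\alpha_0(s)=\sup\big\{\|\Gamma(\lambda,b,t)\|_{\mathcal A}:\ (\lambda,b)\in\mathcal Z,\ \|\Theta(\lambda)\|_{\mathcal A}\le s,\ t\ge0\big\}.
$$

This function is bounded and nondecreasing. By compactness and properties 2–3 of Lemma 3, it tends to zero as $s\to0$. Hence $\alpha_0\le\alpha$ for some $\alpha\in\mathcal K$. Since $z^\star(t)\in\mathcal A$ for $t\ge T_0+1$, (4) holds with

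$$
\beta(s,t)=\alpha(s)\exp(T_0+1-t),
$$

which does not depend on $\varepsilon$. ∎

The long exact homotopy sequence of a pair and (T1) give three special cases. By convention, every nonempty set is $(-1)$-connected.

**Corollary 1.** Under Assumptions 1–3:

1. If $\mathcal S$ is contractible, the pair is stabilizable from estimates exactly when $\mathcal A$ is $(q-2)$-connected.
2. If $\mathcal A$ is a point, the pair is stabilizable from estimates exactly when $\mathcal S$ is $(q-1)$-connected.
3. If $q>\dim K$, the pair is stabilizable from estimates exactly when $\mathcal A$ is a deformation retract of $\mathcal S$.

**Remark 3 (the role of input information).** In [1], the input observer can be dropped when the inputs are bounded, because the state observer still meets its error bound. Information about inputs can nevertheless change which goals are attainable. Suppose that $G_1\ne\{0\}$ and that all agents also estimate $\int_0^tv_1$ to arbitrary accuracy. Appending this undisturbed variable to the state preserves Assumptions 1–3 and makes $q=1$. Every pair for which each component of $\mathcal S$ meets $\mathcal A$ then becomes stabilizable. When $q\ge2$, no improvement of the state estimates alone has this effect.

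**Remark 4 (sharing estimates).** Agents that hold *identical* estimates act as one agent whose input set is the sum of theirs. Theorem 2, applied to such groups, says exactly how much sharing a task requires. A single group containing all agents has $q=1$ under Assumption 3.

## VI. Examples

**A common payload.** Let $\dot z=\sum_iv_i+w$, with $\|v_i\|\le1$ and $\|w\|\le\omega<N$. Assumption 3 holds with $\kappa=N-\omega$, and $q=\lfloor\omega\rfloor+1$.

**The centroid of a heterogeneous team.** Let $\dot x_i=f_i(x_i)+u_i+w_i$ in $\mathbb R^d$, as in [1], and let $z=\frac1N\sum_ix_i$. Suppose that each $f_i$ is Lipschitz with $\|f_i\|\le\bar f$, that $\|u_i\|\le1$, and that the stacked disturbance satisfies $\|w\|\le\omega$. Assumption 3 holds if $\bar f+\omega/\sqrt N<1$. A set $I$ of agents has $G_I\subseteq W$ exactly when $\sqrt{|I|}\le\omega$, so $q=\lfloor\omega^2\rfloor+1$.

For these two systems, Corollary 1 gives the following necessary and sufficient conditions.

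| Task | Quorum | Payload | Centroid |
|---|---|---|---|
| Reach either endpoint of an interval | $q=1$ | $\omega<1$ | $\omega<1$ |
| Reach the boundary circle of a disk | $q\le2$ | $\omega<2$ | $\omega^2<2$ |
| Reach the boundary of an $(m+1)$-ball | $q\le m+1$ | $\omega<m+1$ | $\omega^2<m+1$ |
| Reach a point within a spherical shell in $\mathbb R^d$, $d\ge2$ | $q\le d-1$ | $\omega<d-1$ | $\omega^2<d-1$ |

The third row shows that every level of the hierarchy is distinct. None of the thresholds improves with $N$, although a shared estimate would make all four tasks solvable.

The obstruction requires a shared object or a shared disturbance bound. If each agent acts only on its own block and $W$ is a product of sets over these blocks, then $q\in\{1,\infty\}$, and Assumption 3 forces $q=1$.

**Rigid-body attitude.** Theorem 1 also applies outside the first-order class. Consider

$$
\dot R=R[\Omega]_\times,\qquad \mathcal J\dot\Omega=(\mathcal J\Omega)\times\Omega+\sum_iv_i+w,
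$$

where $\mathcal J$ is a positive definite inertia matrix and the torque sets satisfy Assumption 1. The kinetic energy is bounded on bounded time intervals, so the hypothesis of Theorem 1 holds.

Suppose that the disturbance can cancel any one actuator, so that $q\ge2$. Apply Theorem 1 to a noncontractible loop of initial attitudes in $SO(3)$, all at rest. The loop remains noncontractible at all times. It therefore cannot lie in the contractible set of attitudes at an angle less than $\pi$ from the target. Thus, for every controller, every error bound and every $T$, some execution starting at rest has the maximal attitude error $\pi$ at time $T$. The uniform convergence provided by hybrid attitude control [9] is impossible for such a team, whatever its total torque.

## VII. Conclusion and Future Work

For fully actuated first-order tasks with symmetric convex input and disturbance sets, we characterized the triangulable goal sets that a team can practically stabilize from private state estimates. The answer depends on the dynamics only through the quorum $q$, and on the task only through the connectivity of $(\mathcal S,\mathcal A)$. When the criterion fails, no causal controller and no positive error bound can repair it. When it holds, a short signaling phase followed by tracking gives a uniform $\mathcal{KL}$ estimate with an arbitrarily small residual error.

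We have not optimized the estimation accuracy required by the protocol, which deteriorates rapidly with $q$ and with the size of the triangulation. Sharp accuracy bounds remain open, as do exact criteria for underactuated tasks and for nonsymmetric input sets.
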